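# A Distributed Algorithm for Monotone Variational Inequalities over Time-Varying Graphs with Linear Convergence at a Finite Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm with which $n$ agents solve a variational inequality whose operator is the average of their local operators. Each local operator is monotone and bounded on a common convex body in $\mathbb R^d$, with closed graph and convex values. No smoothness or strong monotonicity is assumed. The network may be directed and time-varying, with doubly stochastic weights of spectral gap at most $\sigma<1$. The algorithm reaches relative accuracy $\varepsilon$ with $O(d\log(d/\varepsilon))$ operator evaluations per agent, which at high accuracy is the optimal order for a centralized method. Each evaluation is followed by $O(1+\log(nd)/\log(1/\sigma))$ rounds of messages of $O(d\log(nd/(1-\sigma)))$ bits. Neither number depends on $\varepsilon$ or on a condition number, so the total communication is linear in $\log(1/\varepsilon)$. Local arithmetic is exact and is not counted. For fixed $d$ and large $n$, we also prove that the number of rounds is optimal up to a constant factor among all algorithms that use $O(\log(1/\varepsilon))$ evaluations.

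## 1. Introduction

We study the distributed variational inequality

$$
\text{find } x^\star\in X,\ g^\star\in G(x^\star)\ \text{ with }\ (g^\star)^{\mathsf T}(x-x^\star)\ge 0\ \text{ for all } x\in X,\qquad G:=\frac1n\sum_{i=1}^n G_i. \tag{1}
$$

All $n\ge2$ agents know the set $X\subset\mathbb R^d$, but only agent $i$ can evaluate the monotone operator $G_i$. Taking $G_i=\partial f_i$ gives the minimization of an average of convex functions. Problem (1) also covers convex–concave saddle-point problems, monotone games, and optimization under network-wide constraints.

Van Scoy and Lessard (2019) asked how much communication must accompany each gradient evaluation for a network to keep pace with a centralized method. They showed that finitely many rounds suffice to match gradient descent when every local gradient step contracts toward the optimizer. Linear convergence is also known for Lipschitz, strongly monotone operators (Kovalev et al., 2022). For smooth, strongly convex objectives, it survives quantization (Magnússon et al., 2020; Michelusi et al., 2022). All of these rates degrade with the condition number. For nonsmooth objectives, the optimal dimension-free methods need a number of rounds polynomial in $1/\varepsilon$ (Scaman et al., 2018; Kovalev et al., 2024).

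A centralized solver needs no such regularity. Cutting-plane methods solve every bounded monotone problem at a linear rate that depends only on $d$ (Nemirovski et al., 2010). The obstacle to running them over a network is cancellation. The local values can stay of order one while their average, which determines the next cut, is of order $\varepsilon$. Averaging every value to that precision makes the total communication at least quadratic in $\log(1/\varepsilon)$.

We measure communication as follows.

- A *round* is one exchange of messages between neighbors.
- An *iteration* is one operator evaluation per agent together with $m$ rounds.
- An algorithm has a *finite data rate* if $m$ and the message length in bits are bounded independently of the iteration and of the target accuracy.

**Main contributions.** We show that a finite data rate is enough whenever the local operators are bounded and monotone and the weights are doubly stochastic with a known spectral gap.

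1. Our algorithm converges linearly, at a rate that can be made arbitrarily close to the classical rate of the centralized center-of-gravity method. The error measure bounds the objective error in convex minimization and the squared distance to the solution in strongly monotone problems.
2. For general monotone problems, a regularized run makes the gap function at most $\varepsilon$, relative to the problem scale, in $O(d\log(d/\varepsilon))$ iterations at the same data rate.
3. For fixed $d$ and large $n$, any algorithm with $O(\log(1/\varepsilon))$ evaluations needs as many rounds as ours, up to a constant factor. This holds even with randomization and unlimited messages.

The usual remedy for cancellation is to subtract from each local value a correction vector, with the corrections summing to zero. A constant correction does not remove the difficulty here. Suppose $G_1(x)=Sx$ and $G_2(x)=-Sx+\mu x$, with $S$ skew-symmetric and $\mu$ tiny. The corrected values then still vary about $1/\mu$ times faster than their average. We instead interpolate corrections stored at the vertices of a simplex, and we prove a dichotomy. Either the corrected local value is small enough to be sent with a fixed number of bits, or it is by itself a valid cutting plane for the global problem.

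The closest earlier results concern minimization. Tsitsiklis and Luo (1987) solved the two-agent convex problem with $O(d^2\log(1/\varepsilon)\log(d/\varepsilon))$ bits, and with $O(\log(1/\varepsilon))$ bits when $d=1$. Ghadiri et al. (2024, Theorem 1.13) minimize a sum of Lipschitz convex functions with $O(nd^2\log(nd/\varepsilon))$ words written on a shared blackboard. Their method works with the epigraphs of the local objectives, which problem (1) does not supply. Bürger et al. (2014) exchange cutting planes over networks and prove asymptotic convergence. Randomized protocols can find the sign of a sum cheaply (Viola, 2015), but they may err and their cost still grows with the precision. To our knowledge, linear convergence at a finite data rate was not previously known for general monotone operators, even on a fixed graph.

Section 2 states the assumptions, Section 3 gives the algorithm and the results, and Section 4 applies them to network-wide constraints. Section 5 concludes. The proofs are in Appendices A and B.

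**Notation.** Subscript $i$ refers to an agent, and a bar denotes the average over agents. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\mathbb B$ for the closed unit ball, $\mathbf 1$ for the all-ones vector, and $J:=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. Logarithms are natural.

## 2. Problem setup

### 2.1 Local operators

**Assumption 1.** The set $X$ is compact and convex, with nonempty interior and diameter at most $R$. Each $G_i:X\rightrightarrows\mathbb R^d$ has a closed graph and nonempty convex values contained in $M\mathbb B$. Each $G_i$ is monotone:

$$
(g-g')^{\mathsf T}(x-x')\ge0\qquad\text{for all } g\in G_i(x),\ g'\in G_i(x').
$$

An evaluation at $x$ returns an arbitrary element of $G_i(x)$. A solution of (1) exists by Kakutani's theorem applied to $(x,g)\mapsto\{\mathrm{proj}_X(x-g)\}\times G(x)$. Assumption 1 neither implies nor follows from the one-point contraction assumption of Van Scoy and Lessard, which allows some nonconvex functions.

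For a solution $x^\star$ and a point $z\in X$, define

$$
\mathrm{err}(z):=\min_{g\in G(z)}g^{\mathsf T}(z-x^\star),\qquad
\mathrm{gap}(z):=\sup_{x\in X,\ g\in G(x)}g^{\mathsf T}(z-x).
$$

If $G$ is the subdifferential of a convex function $f$, the subgradient inequality gives $f(z)-f(x^\star)\le\mathrm{err}(z)$. If $G$ is $\mu$-strongly monotone, then (1) gives

$$
\mu\|z-x^\star\|^2\le \mathrm{err}(z). \tag{2}
$$

For a skew-symmetric linear operator, $\mathrm{err}$ can vanish identically. We therefore use the standard measure $\mathrm{gap}$ for general problems.

### 2.2 Communication network

**Assumption 2.** In each round there is a matrix $W=\{w_{ii'}\}$ such that agent $i$ knows row $i$ and receives the message of agent $i'$ whenever $w_{ii'}\ne0$. For a fixed $\sigma\in(0,1)$, every such matrix satisfies

$$
W\mathbf 1=\mathbf 1,\qquad \mathbf 1^{\mathsf T}W=\mathbf 1^{\mathsf T},\qquad \|W-J\|\le\sigma .
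$$

This is the network model of Van Scoy and Lessard, who call $\|W-J\|$ the *spectral gap*. The agents know $X$, $R$, $M$, $n$ and $\sigma$, and they need no identifiers. Messages are finite bit strings, while local arithmetic is exact and free.

### 2.3 Centralized center-of-gravity method

Let $K$ be a convex body with centroid $c$. We use two classical facts.

- **(F1)** (Grünbaum, 1960.) A halfspace whose boundary passes through $c$ contains at most a fraction $\rho^d$ of the volume of $K$, where $\rho^d:=1-\big(\frac d{d+1}\big)^d\le1-\frac1e$.
- **(F2)** (Kannan et al., 1995, Theorem 4.1.) Let $\Sigma$ be the covariance of the uniform distribution on $K$, and let $A:=\sqrt{(d+2)/d}\;\Sigma^{1/2}$. Then $c+A\mathbb B\subseteq K\subseteq c+dA\mathbb B$.

The centralized method starts from $K=X$. It repeatedly evaluates $g\in G(c)$ and discards the points $p$ with $g^{\mathsf T}(p-c)>0$. By (F1), after $k$ evaluations it has discarded a point of $x^\star+t(X-x^\star)$ for every $t\in(\rho^k,1]$. Hence some query satisfies $\mathrm{err}\le MR\rho^k$.

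Up to a constant factor, this number of evaluations is optimal at high accuracy. For $\varepsilon\le d^{-2}$, centralized convex minimization already requires $\Omega(d\log(1/\varepsilon))$ evaluations (Nemirovski and Yudin, 1983).

## 3. Main Results

Every agent keeps an identical copy of a body $K$, an error bound $\Delta$, a counter $\ell$, and two simplices. The *reference simplex* $Z=(z_0,\dots,z_d)$ is used for interpolation. The *working simplex* $Z'=(z_0',\dots,z_d')$ is being built to replace it. Their barycentric coordinates are the affine functions $\lambda_0,\dots,\lambda_d$ and $\lambda_0',\dots,\lambda_d'$. Agent $i$ also keeps private corrections $y_{ij},y_{ij}'\in\mathbb R^d$, one for each vertex.

The symbols $c$ and $A$ always refer to the current $K$, and $E:=c+\delta A\mathbb B$. All agents break ties by the same rule.

---

**Algorithm**

**Parameters:** $\delta\in(0,\frac1{20d}]$. The quantizer $Q$ rounds each coordinate to the nearest multiple of $(1-\sigma)\delta^3/\sqrt{nd}$. The number of rounds per iteration is

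$$
m:=2\left\lceil\frac{\log(n^{3/2}\delta^{-19})}{\log(1/\sigma)}\right\rceil. \tag{3}
$$

**Initialization:** Set $K=X$, $\Delta=MR$, $\ell=0$ and $y_{ij}=y_{ij}'=0$. Set $Z=Z'=(c,c+A_1,\dots,c+A_d)$, where $A_j$ is column $j$ of $A$.

**In each iteration, agent $i$ does the following.**

1. *Query point.* If $\ell\le d$, set $j=\ell$ and let $x$ maximize $|\lambda_j'(x)|$ over $E$. Otherwise let $(j,x)$ maximize $|\lambda_j'(x)|$ over $\{0,\dots,d\}\times E$.

2. *Local evaluation.* Obtain $g_i\in G_i(x)$ and form
$$a_i=\frac1{\delta^2\Delta}A^{\mathsf T}\Big(g_i-\sum_{l=0}^d\lambda_l(x)\,y_{il}\Big).$$
The agent is *saturated* if $\|a_i\|>n\delta^{-16}$. Set $v_i=0$ if it is saturated and $v_i=a_i$ otherwise.

3. *Averaging.* For $m/2$ rounds, send $Q(v_i)$ and update $v_i\leftarrow v_i-Q(v_i)+\sum_{i'}w_{ii'}Q(v_{i'})$.

4. *Agreement.* A saturated agent proposes $(2,Q(a_i/\|a_i\|))$. Any other agent proposes $(1,Q(v_i/\|v_i\|))$ if $\|v_i\|>1$, and $(0,0)$ if not. For $m/2$ rounds, send the lexicographically largest proposal seen so far. Let $(\pi,u)$ be the largest one seen at the end.

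5. *Update.* If $\pi>0$, **cut**:
$$K\leftarrow\{p\in K:\ u^{\mathsf T}A^{-1}(p-x)\le\delta\|u\|\}.$$
If $\pi=0$, **accept**:
$$z_j'\leftarrow x,\qquad y_{ij}'\leftarrow g_i-\delta^2\Delta\,A^{-\mathsf T}v_i,\qquad \ell\leftarrow\ell+1.$$

6. *New phase.* If now $\ell>d$ and $|\lambda_l'|\le1/\delta$ on $E$ for every $l$, set $Z\leftarrow Z'$, $y_{il}\leftarrow y_{il}'$ for all $l$, $\Delta\leftarrow\delta\Delta$, and $\ell\leftarrow0$.

**Return:** The estimate $x^k$ after $k$ iterations is the vertex $z_0$ of $Z$.

---

An iteration has three possible outcomes. A saturated agent supplies a cut from its own data, or the estimated average supplies a cut, or the average is small and the query becomes a new vertex. A phase ends once all the vertices are new and interpolation on them is well conditioned over $K$.

**Theorem 1 (Main result).** *Suppose Assumptions 1 and 2 hold, let $0<\delta\le\frac1{20d}$, and define $\rho_\delta\in(0,1)$ by*

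$$
\frac1{\log(1/\rho_\delta)}=\frac1{\log\frac1{(1+2\delta)\rho}}+\frac{16d}{\log(1/\delta)}. \tag{4}
$$

*Then every message has $O\big(d\log\frac n{\delta(1-\sigma)}\big)$ bits, and all agents hold the same estimate $x^k$. For every solution $x^\star$ and every $k\ge0$,*

$$
\mathrm{err}(x^k)\le\delta^{-4}MR\,\rho_\delta^{\,k}.
$$

*Moreover, $\rho_\delta\le e^{-1/(9d)}$, and $\rho_\delta\to\rho$ as $\delta\to0$.*

Thus every rate larger than the centralized rate $\rho$ is attained at a finite data rate. We do not claim the rate $\rho$ itself. The proof also shows that $\mathrm{err}(x^k)\le\Delta$, so the agents have a common stopping test.

A strong monotonicity constant $\mu$ enters only through (2). It affects neither the rate nor the communication per iteration, so a very small regularization is cheap.

**Corollary 2 (General monotone problems).** *Suppose Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$ and $x_0\in X$. Run the algorithm with $\delta=\frac1{20d}$ on the operators $G_i(x)+\frac{\varepsilon M}R(x-x_0)$, with $2M$ in place of $M$. If $k\ge9d\log(2(20d)^4\varepsilon^{-3})$, then*

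$$
\mathrm{gap}(x^k)\le2\varepsilon MR.
$$

*In addition, there are $x_\varepsilon\in X$ and $g_\varepsilon\in G(x_\varepsilon)$ with*

$$
\|x^k-x_\varepsilon\|\le\varepsilon R,\qquad g_\varepsilon^{\mathsf T}(x_\varepsilon-x)\le\varepsilon MR\quad\text{for all }x\in X. \tag{5}
$$

In this run, each agent broadcasts a total of

$$
O\!\left(d^2\Big(1+\frac{\log(nd)}{\log(1/\sigma)}\Big)\log\frac{nd}{1-\sigma}\;\log\frac d\varepsilon\right)\ \text{bits}.
$$

The dependence on $\varepsilon$ is optimal, since order $\log(1/\varepsilon)$ bits are needed just to convey the answer (Tsitsiklis and Luo, 1987).

Under the contraction assumption of Van Scoy and Lessard, the number of rounds per evaluation does not depend on $n$. The next result shows that the factor $\log n$ in (3) cannot be avoided in our setting.

**Theorem 3 (Lower bound).** *Suppose that*

$$
D:=\left\lfloor\frac{\log((1-\sigma^2)n/3)}{2\log(1/\sigma)}\right\rfloor\ge1 .
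$$

*There is a periodic network satisfying Assumption 2 with the following property. Consider any algorithm, possibly randomized and with unlimited messages, that uses $T$ rounds and at most $k$ evaluations per agent. Put $N=\lfloor T/D\rfloor+1$. Then there are smooth convex functions $f_i$ on $[-1,1]$, with $|f_i'|\le1$ and $\frac1n\sum_if_i''\ge\frac1n$, for which the output $z$ of agent 1 satisfies*

$$
|z-x^\star|\ge(2+k/N)^{-CN}
$$

*with probability at least $3/4$. Here $C$ is an absolute constant. Evaluations may return function values as well as derivatives.*

On these instances, both $\mathrm{err}(z)$ and $\mathrm{gap}(z)$ are at least $|z-x^\star|^2/(4n)$. Relative accuracy $\varepsilon$ therefore requires

$$
\log(1/\varepsilon)\le2CN\log(2+k/N)+\log(8n).
$$

If $k=O(\log(1/\varepsilon))$, this forces $N=\Omega(\log(1/\varepsilon))$ as $\varepsilon\to0$, and hence $T=\Omega(D\log(1/\varepsilon))$. The instances extend to any fixed dimension by adding unused coordinates.

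When $n\ge\max\{9(1-\sigma^2)^{-2},\sigma^{-4}\}$, we have $D\ge\log n/(8\log(1/\sigma))$. For such $n$ and fixed $d$, the number of rounds in Corollary 2 matches the lower bound up to a constant factor.

Yarmoshik and Klimenko (2026) found a comparable network factor for methods whose iterates stay in the span of past gradients, using instances of growing dimension. Theorem 3 holds in dimension one and has no span restriction, as a comparison with cutting planes requires.

## 4. Application: Network-Wide Constraints

Suppose the agents share $q$ budgets, and the use of each budget is an average of private terms:

$$
\underset{u\in U}{\text{minimize}}\ \ f(u):=\frac1n\sum_{i=1}^nf_i(u)\qquad\text{subject to}\quad h(u):=\frac1n\sum_{i=1}^nh_i(u)\le0 .
$$

Here $U\subset\mathbb R^{d-q}$ is a convex body. The functions $f_i$ and the $q$ components $h_{il}$ of $h_i$ are convex and finite near $U$. No agent can check feasibility alone, and at an active constraint the values $h_i(u)$ cancel exactly.

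Let $f^\star$ be the optimal value, and suppose a Lagrange multiplier $\nu^\star$ exists with $\|\nu^\star\|_\infty\le V-1$ for a known $V$. On $X=U\times[0,V]^q$, the operators

$$
G_i(u,\nu)=\Big(\partial f_i(u)+\sum_{l=1}^q\nu_l\,\partial h_{il}(u)\Big)\times\{-h_i(u)\}
$$

satisfy Assumption 1 for suitable $M$ and $R$. Let $(\hat u,\hat\nu)$ be the output of Corollary 2, and let $\phi(u,\nu)=f(u)+\nu^{\mathsf T}h(u)$.

By convexity–concavity and (5), the duality gap of $\phi$ at $x_\varepsilon$ is at most $\varepsilon MR$. Since $\phi$ is $M$-Lipschitz in each argument, the duality gap at $(\hat u,\hat\nu)$ is at most $3\varepsilon MR$. Weak duality then gives

$$
f(\hat u)+V\|h(\hat u)_+\|_1\le f^\star+3\varepsilon MR .
$$

We also have $f^\star\le\phi(\hat u,\nu^\star)\le f(\hat u)+(V-1)\|h(\hat u)_+\|_1$. Therefore

$$
f(\hat u)-f^\star\le3\varepsilon MR\qquad\text{and}\qquad\|h(\hat u)_+\|_1\le3\varepsilon MR .
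$$

Both bounds are reached in $O(d\log(d/\varepsilon))$ iterations at a finite data rate, without smoothness, strong convexity, or an error bound.

## 5. Conclusion

Monotonicity and boundedness of the local operators are enough for a time-varying network to match the order of the centralized evaluation complexity at a finite data rate. For fixed dimension and large networks, the number of rounds is optimal among methods that use this order of evaluations.

The method is intended for moderate dimension. We have not optimized its constants or its local computation, and exact centroids are expensive to compute. We have not determined the optimal dependence of the communication on $d$, or whether a finite data rate suffices when only the average operator is monotone.

## References

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

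Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 97–114.

Burachik, R., Sagastizábal, C., and Svaiter, B. (1999). ε-enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*. Kluwer.

Bürger, M., Notarstefano, G., and Allgöwer, F. (2014). A polyhedral approximation framework for convex and robust distributed optimization. *IEEE Trans. Autom. Control*, 59, 384–395.

Frasca, P., Carli, R., Fagnani, F., and Zampieri, S. (2009). Average consensus on networks with quantized communication. *Int. J. Robust Nonlinear Control*, 19, 1787–1816.

Ghadiri, M., Lee, Y.T., Padmanabhan, S., Swartworth, W., Woodruff, D., and Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. *STOC*. arXiv:2403.19146.

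Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1257–1261.

Kannan, R., Lovász, L., and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13, 541–559.

Kovalev, D., Beznosikov, A., Sadiev, A., Persiianov, M., Richtárik, P., and Gasnikov, A. (2022). Optimal algorithms for decentralized stochastic variational inequalities. *NeurIPS*.

Kovalev, D., Borodich, E., Gasnikov, A., and Feoktistov, D. (2024). Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031.

Magnússon, S., Shokri-Ghadikolaei, H., and Li, N. (2020). On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Trans. Signal Process.*, 68.

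Michelusi, N., Scutari, G., and Lee, C.-S. (2022). Finite-bit quantization for distributed algorithms with linear convergence. *IEEE Trans. Inf. Theory*, 68.

Nemirovski, A., Onn, S., and Rothblum, U. (2010). Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 35, 52–78.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., and Massoulié, L. (2018). Optimal algorithms for non-smooth distributed optimization in networks. arXiv:1806.00291.

Tsitsiklis, J. and Luo, Z.-Q. (1987). Communication complexity of convex optimization. *J. Complexity*, 3, 231–243.

Van Scoy, B. and Lessard, L. (2019). A distributed optimization algorithm over time-varying graphs with efficient gradient evaluations. arXiv:1905.11982.

Viola, E. (2015). The communication complexity of addition. *Combinatorica*, 35, 703–747.

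Yarmoshik, D. and Klimenko, M. (2026). A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675.

## Appendix A. Proofs of Theorem 1 and Corollary 2

Fix a solution $x^\star$ and values $g_i^\star\in G_i(x^\star)$ whose average $g^\star$ satisfies (1). By (F2) and the bound on $\delta$,

$$
\|A^{-1}(p-p')\|\le2d\le\frac1{10\delta}\qquad\text{for all }p,p'\in K. \tag{6}
$$

**Averaging.** Step 3 is the sum-preserving quantized iteration of Frasca et al. (2009). Stack the $v_i$ as the rows of a matrix $\mathbf v$. One round reads

$$
\mathbf v^+=W\mathbf v+(W-I)(Q(\mathbf v)-\mathbf v),
$$

so the average $\bar v$ does not change. We have $\|W-I\|\le2$, and the quantization error has Frobenius norm at most $(1-\sigma)\delta^3/2$. Hence

$$
\|(I-J)\mathbf v^+\|_F\le\sigma\|(I-J)\mathbf v\|_F+(1-\sigma)\delta^3 .
$$

After $t$ rounds the disagreement is at most $\sigma^tn^{3/2}\delta^{-16}+\delta^3$. It follows that $\|v_i\|\le3n^{3/2}\delta^{-16}$ throughout. Together with the spacing of $Q$, this gives the stated message length, which also covers the proposals in step 4.

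If no agent is saturated, then (3) shows that step 3 ends with

$$
\bar v=\bar a\qquad\text{and}\qquad\|v_i-\bar a\|\le2\delta^3\le\delta^2\quad\text{for all }i. \tag{7}
$$

**Agreement.** The product $\Phi$ of the $m/2$ matrices in step 4 satisfies $\|\Phi-J\|\le\sigma^{m/2}<1/n$, so all its entries are positive. There is therefore a time-respecting path from every agent to every other agent. All agents obtain the same $(\pi,u)$, and their copies of $K$, $\Delta$, $\ell$, $Z$ and $Z'$ remain identical.

**Invariants.** We attach to each vertex $z$ of $Z$ or $Z'$ the values $g_i(z)\in G_i(z)$ and the corrections $y_i(z)$ from the iteration in which it was accepted. For the initial vertices, take any $g_i(z)\in G_i(z)$ and $y_i(z)=0$.

Let $\omega(g):=\max_{p,p'\in K}g^{\mathsf T}(p-p')$. We say that a vertex $z$ has *level* $\Theta$ if

$$
\sum_iy_i(z)=0,\qquad\omega\big(g_i(z)-y_i(z)\big)\le\Theta\ \ \text{for all }i,\qquad\bar g(z)^{\mathsf T}(z-p)\le\Theta\ \ \text{for all }p\in K. \tag{8}
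$$

The first two conditions imply $\omega(\bar g(z))\le\Theta$. All three persist when $K$ shrinks.

We call a point *protected* if it has one of the two forms

$$
x^\star+\delta^4(z-x^\star)\quad(z\text{ a vertex of }Z\text{ or }Z'),\qquad\quad x^\star+\frac{\delta^4\Delta}{MR}(x'-x^\star)\quad(x'\in X).
$$

We prove by induction that the following statements hold between iterations.

- **(I1)** Every vertex has level $\Delta$. Those accepted in the current phase have level $\delta\Delta$.
- **(I2)** The set $K$ contains all protected points. In particular, it contains $x^\star$ and has nonempty interior.
- **(I3)** Both simplices are nondegenerate and lie in $X$, and $\sum_l|\lambda_l|\le\delta^{-4}$ on $K$.

Initially, (I1) follows from $\Delta=MR$ and (I2) from the convexity of $X$. Property (I3) holds because (F2) gives $\sum_l|\lambda_l|\le1+2d^{3/2}$ on $X$.

Now assume the invariants, and consider an iteration with query $x\in E\subseteq K$ and values $g_i\in G_i(x)$.

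**The average value.** We claim that

$$
\bar a^{\mathsf T}A^{-1}(p-x)\le\delta^2\qquad\text{for every protected }p. \tag{9}
$$

The corrections sum to zero, so the left side equals $\bar g^{\mathsf T}(p-x)/(\delta^2\Delta)$. Monotonicity and (1) give $\bar g^{\mathsf T}(x^\star-x)\le0$. For a vertex $z$, monotonicity and (8) give

$$
\bar g^{\mathsf T}(z-x)\le\bar g(z)^{\mathsf T}(z-x)\le\Delta .
$$

Finally, $\bar g^{\mathsf T}(x'-x)\le MR$ for $x'\in X$. Taking convex combinations yields $\bar g^{\mathsf T}(p-x)\le\delta^4\Delta$ for both forms of protected point, which proves (9).

**A single local value.** The key step is a similar bound for each agent separately:

$$
a_i^{\mathsf T}A^{-1}(p-x)\le4n\delta^{-14}\qquad\text{for every protected }p\text{ and every }i. \tag{10}
$$

Attach to the query $x$ the value $g_i(x):=g_i$, and attach to $x^\star$ the value $g_i(x^\star):=g_i^\star-g^\star$. For $z,z'$ among the vertices, $x$ and $x^\star$, define

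$$
s_i(z,z'):=\big(g_i(z)-g_i(z')\big)^{\mathsf T}(z-z').
$$

Each of these numbers is nonnegative. This follows from the monotonicity of $G_i$, together with (1) when one of the points is $x^\star$.

Let $z$ and $z'$ be vertices. By (I2), $\delta^4(z-z')$ is a difference of two points of $K$. Hence (I1) gives

$$
\sum_is_i(z,z')=n\big(\bar g(z)-\bar g(z')\big)^{\mathsf T}(z-z')\le2n\delta^{-4}\Delta .
$$

Similarly, $\sum_is_i(z,x^\star)=n\,\bar g(z)^{\mathsf T}(z-x^\star)\le n\Delta$. Nonnegative terms cannot cancel, so every agent satisfies

$$
0\le s_i(z,z')\le2n\delta^{-4}\Delta\qquad\text{for all }z,z'\text{ among the vertices and }x^\star. \tag{11}
$$

Write $\lambda_l=\lambda_l(x)$, $H=\sum_l\lambda_l\,g_i(z_l)$, and $r=g_i-H$. Let $z$ be a vertex of either simplex or $x^\star$. Since $\sum_l\lambda_l=1$ and $\sum_l\lambda_lz_l=x$, expanding both sides shows that

$$
\big(H-g_i(z)\big)^{\mathsf T}(x-z)=\sum_l\lambda_l\,s_i(z_l,z)-\frac12\sum_{l,l'}\lambda_l\lambda_{l'}\,s_i(z_l,z_{l'}).
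$$

This is the identity behind the transportation formula of Burachik et al. (1999), used here with weights of either sign. Its left side equals $r^{\mathsf T}(z-x)+s_i(x,z)$. Using $s_i(x,z)\ge0$, (11) and (I3), we obtain

$$
r^{\mathsf T}(z-x)\le\big(\delta^{-4}+\tfrac12\delta^{-8}\big)\,2n\delta^{-4}\Delta\le3n\delta^{-12}\Delta .
$$

By convexity, the same bound holds at protected points of the first form. At those of the second form, it increases by at most

$$
\frac{\delta^4\Delta}{MR}\,\|r\|R\le\delta^4(1+\delta^{-4})\Delta\le2\Delta .
$$

Finally,

$$
\delta^2\Delta\,A^{-\mathsf T}a_i=r+\sum_l\lambda_l\big(g_i(z_l)-y_i(z_l)\big).
$$

Because $p,x\in K$, the inner product of the last sum with $p-x$ is at most $\delta^{-4}\Delta$, by (I1) and (I3). The three contributions total at most $4n\delta^{-12}\Delta$, which proves (10).

**Cuts.** Suppose $\pi>0$. Let $p$ be protected, put $\zeta=A^{-1}(p-x)$, and let $\hat u$ be the unit vector that was quantized to give $u$.

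- If $\pi=2$, then $\hat u=a_i/\|a_i\|$ for a saturated agent, and (10) gives $\hat u^{\mathsf T}\zeta\le4\delta^2\le\delta/5$.
- If $\pi=1$, then no agent is saturated and $\hat u=v_i/\|v_i\|$ with $\|v_i\|>1$. By (6), (7) and (9), $\hat u^{\mathsf T}\zeta\le\delta^2+\delta/10\le\delta/5$.

In both cases $\|u-\hat u\|\le\delta^3$, so $u^{\mathsf T}\zeta\le\delta/5+\delta^2/10\le\delta\|u\|$. The cut keeps $p$, and the invariants are preserved.

The cut is shallow in the sense of Grötschel et al. (1988). Since $x\in E$, every point $p$ of the new body $K^+$ satisfies $u^{\mathsf T}A^{-1}(p-c)\le2\delta\|u\|$. Contract $K^+$ by the factor $1/(1+2\delta)$ toward the point $c-Au/\|u\|\in K$. The image lies in $K$ and in the halfspace $u^{\mathsf T}A^{-1}(p-c)\le0$. By (F1),

$$
\mathrm{vol}(K^+)\le\big((1+2\delta)\rho\big)^d\,\mathrm{vol}(K). \tag{12}
$$

**Acceptances.** Suppose $\pi=0$. Then no agent is saturated and $\|v_i\|\le1$ for all $i$. By (7), the new corrections have average $\bar g-\delta^2\Delta A^{-\mathsf T}\bar a=0$. By (6),

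$$
\omega(g_i-y_{ij}')\le2d\,\delta^2\Delta\le\delta\Delta .
$$

Averaging this bound and using $x\in K$ gives the third condition in (8), so the new vertex has level $\delta\Delta$. Its protected point lies on the segment from $x^\star$ to $x$, and hence in $K$.

Replacing $z_j'$ by $x$ multiplies the volume of $Z'$ by $|\lambda_j'(x)|$. If $\ell>d$, this factor exceeds $1/\delta$, because the test in step 6 failed in the preceding iteration.

If $\ell\le d$, pick any $l\ne j$. By (I2) and (6),

$$
1=\lambda_j'(z_j')-\lambda_j'(z_l')\le2d\,\delta^{-4}\,\|A^{\mathsf T}\nabla\lambda_j'\| .
$$

The choice of $x$ then gives $|\lambda_j'(x)|\ge\delta\|A^{\mathsf T}\nabla\lambda_j'\|\ge\delta^6$. In both cases $Z'$ remains nondegenerate, so the invariants are preserved.

**New phases.** When the test in step 6 succeeds, every vertex of $Z'$ was accepted in the current phase and has level $\delta\Delta$. This gives (I1) for the new value of $\Delta$. The set of protected points only shrinks, so (I2) holds.

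An affine function bounded in absolute value by $1/\delta$ on $c+\delta A\mathbb B$ is bounded by $d/\delta^2$ on $c+dA\mathbb B$. Thus $\sum_l|\lambda_l'|\le(d+1)d\,\delta^{-2}\le\delta^{-4}$ on $K$, which gives (I3). The induction is complete.

**Bound.** Suppose phase $s\ge1$ is in progress after $k$ iterations, so that $\Delta=\delta^{s-1}MR$. By (I2), $K$ contains a translate of $\delta^{s+3}X$. By (12), the number of cuts is at most

$$
\frac{(s+3)\log(1/\delta)}{\log\frac1{(1+2\delta)\rho}} .
$$

The denominator is at least $(0.45-0.1)/d=0.35/d$, by (F1) and the bound on $\delta$.

We count acceptances by a volume argument, as in the construction of barycentric spanners (Awerbuch and Kleinberg, 2008). At most $(d+1)s$ acceptances have $\ell\le d$, and each multiplies $\mathrm{vol}(Z')$ by at least $\delta^6$. Each of the others multiplies it by more than $1/\delta$. The simplex $Z'$ stays in $X$, and initially

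$$
\frac{\mathrm{vol}(X)}{\mathrm{vol}(Z')}\le(2d)^d\,d!\le\delta^{-2d}.
$$

There are therefore at most $6(d+1)s+2d$ acceptances with $\ell>d$, and at most $7(d+1)s+2d\le16ds$ in total.

Adding the two counts and using (4) gives $k\le(s+3)\log(1/\delta)/\log(1/\rho_\delta)$, that is, $\delta^{s+3}\le\rho_\delta^k$. Applying (8) with $p=x^\star$ yields

$$
\mathrm{err}(x^k)\le\Delta=\delta^{s-1}MR\le\delta^{-4}MR\,\rho_\delta^k .
$$

The right side of (4) is at most $d/0.35+16d/\log20<9d$, and it tends to $1/\log(1/\rho)$ as $\delta\to0$. This proves Theorem 1. ∎

**Regularization.** Let $\mu=\varepsilon M/R$. The regularized operators satisfy Assumption 1 with bound $2M$, and their average is $\mu$-strongly monotone. Let $x_\varepsilon$ solve the regularized problem. For the stated $k$, Theorem 1 and (2) give $\mu\|x^k-x_\varepsilon\|^2\le\varepsilon^3MR$, so $\|x^k-x_\varepsilon\|\le\varepsilon R$.

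By the definition of $x_\varepsilon$, some $g_\varepsilon\in G(x_\varepsilon)$ satisfies

$$
g_\varepsilon^{\mathsf T}(x_\varepsilon-x)\le\mu(x_\varepsilon-x_0)^{\mathsf T}(x-x_\varepsilon)\le\varepsilon MR\qquad\text{for all }x\in X.
$$

This proves (5). For $g\in G(x)$, monotonicity then gives

$$
g^{\mathsf T}(x^k-x)\le\varepsilon MR+g_\varepsilon^{\mathsf T}(x_\varepsilon-x)\le2\varepsilon MR,
$$

which proves Corollary 2. ∎

## Appendix B. Proof of Theorem 3

We hide the minimizer in nested intervals, following Nemirovski and Yudin (1983). Consecutive clues go to two distant agents, as in Arjevani and Shamir (2015) and Scaman et al. (2018).

**Network.** Let $n_0=1$ and $n_t=\lceil n_{t-1}/\sigma^2\rceil$. Then $n_D\le\sigma^{-2D}/(1-\sigma^2)\le n/3$. Choose nested sets of agents

$$
\{1\}=S_0\subset\dots\subset S_D,\qquad\{2\}=S_0'\subset\dots\subset S_D',
$$

with $|S_t|=|S_t'|=n_t$ and $S_D\cap S_D'=\emptyset$. Let $P_t$ be the matrix that averages separately over $S_t$, over $S_t'$, and over the remaining agents. In round $t=1,\dots,D$ of each period, use $W_t=P_tP_{t-1}$, with links only where its entries are nonzero. This matrix is nonnegative and doubly stochastic.

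The range of the projection $P_t-J$ has the orthogonal basis

$$
\alpha_t=\mathbf 1_{S_t}-\mathbf 1_{S_t'},\qquad\beta_t=\mathbf 1_{S_t\cup S_t'}-\tfrac{2n_t}n\mathbf 1,
$$

with squared norms $2n_t$ and $2n_t(1-2n_t/n)$. The matrix $P_t$ maps $\alpha_{t-1}$ and $\beta_{t-1}$ to $n_{t-1}/n_t$ times $\alpha_t$ and $\beta_t$. Therefore

$$
\|W_t-J\|^2=\|P_t(P_{t-1}-J)\|^2\le n_{t-1}/n_t\le\sigma^2 .
$$

In round $t$, messages from $S_{t-1}$ reach only $S_t$, and messages from $S_{t-1}'$ reach only $S_t'$. Assign an evaluation made after $\tau$ rounds to *epoch* $\lfloor\tau/D\rfloor+1$. There are $N$ epochs. Within an epoch, neither of agents 1 and 2 is influenced by the evaluations that the other makes in that epoch.

**Functions.** Fix a smooth function $\psi$ with $\psi(t)=t$ for $|t|\le\frac12$ and $\psi(t)=0$ for $|t|\ge1$. Let $C_0\ge1$ bound $|\psi''|$, and put

$$
b=\lceil4(k+1)/N\rceil,\qquad r_j=(128C_0b)^{-j}.
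$$

Draw $\xi_0,\dots,\xi_{4N-1}$ independently and uniformly from $\{1,\dots,16b\}$. Define

$$
p_0=0,\qquad p_{j+1}=p_j+2\xi_jr_{j+1},\qquad I_j=(p_j-r_j,\ p_j+r_j).
$$

Given $I_j$, the $16b$ candidates for $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. For $0\le j<4N$, let

$$
\psi_j(x)=-2(p_{j+1}-p_j)\,r_j\,\psi\Big(\frac{x-p_j}{r_j}\Big),
$$

and set

$$
f_1(x)=\frac{x^2}2+\sum_{j\text{ even}}\psi_j(x),\qquad f_2(x)=\frac{x^2}2+\sum_{j\text{ odd}}\psi_j(x),\qquad f_i=0\ \text{ for }i\ge3 .
$$

Each $\psi_j''$ is bounded in absolute value by $\frac12$ and vanishes outside the outer half of $I_j$. These outer halves are disjoint, so $f_1'',f_2''\in[\frac12,\frac32]$. Since $f_1'$ and $f_2'$ equal $\pm1$ at $\pm1$, both are bounded by one. On $I_{4N}$ we have $(f_1+f_2)'(x)=2(x-p_{4N})$, so $x^\star=p_{4N}$.

**Progress.** Agent 1 *owns* the even indices and agent 2 owns the odd ones. Count the output as one last query by agent 1. Let $t_j\in\{1,\dots,N,\infty\}$ be the first epoch in which the owner of $j$ queries a point of $I_j$. Since the intervals are nested, $t_{j+2}\ge t_j$.

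For $j<4N$, the *$j$-truncated run* is the run with the same random coins on the functions that contain only $\psi_0,\dots,\psi_{j-1}$. It does not depend on $\xi_j$. We distinguish two kinds of index.

- The index $j$ is *lucky* if, in the $j$-truncated run, one of the first $b$ queries in $I_j$ by the owner of $j+1$ lies in $I_{j+1}$. This has probability at most $1/16$.
- The index $j$ is *costly* if, in the true run, agents 1 and 2 together make at least $b$ queries in $I_j\setminus I_{j+1}$. These sets are disjoint, so at most $2(k+1)/b\le N/2$ indices are costly.

We claim that $t_{j+1}\ge t_j+1$ whenever $j$ is neither lucky nor costly. Suppose instead that $t_{j+1}$ is finite and $t_{j+1}\le t_j$. Truncation changes the function of the owner of $j$ only on $I_j$, and that of the owner of $j+1$ only on $I_{j+1}$. The true and truncated runs therefore coincide before epoch $t_{j+1}$.

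Within that epoch the two owners do not influence each other. The owner of $j+1$ thus makes the same queries in both runs, up to and including its first query in $I_{j+1}$. If that query is among its first $b$ queries in $I_j$, then $j$ is lucky. Otherwise $j$ is costly. This proves the claim.

**Bound.** The expected number of lucky indices is at most $N/4$. By Markov's inequality, fewer than $N$ indices are lucky with probability at least $3/4$. On this event, more than $N/2$ of the $2N$ pairs $\{2l,2l+1\}$ contain no lucky or costly index. Each such pair gives $t_{2l+2}\ge t_{2l}+2$. Hence $t_{4N}>N$, which means $t_{4N}=\infty$.

The output then lies outside $I_{4N}$. Since $b\le4(2+k/N)$,

$$
|z-x^\star|\ge(128C_0b)^{-4N}\ge(2+k/N)^{-CN}
$$

for an absolute constant $C$. By averaging, some fixed choice of the $\xi_j$ gives this bound with probability at least $3/4$ over the coins of the algorithm. ∎
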